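# The Supporting Condition from a Computational Viewpoint, the Threshold for the Farthest Points

Claude

*Autonomous unpublished manuscript*

We consider the farthest points of two convex sets in $\mathbb R^n$ that satisfy the supporting condition with radius $R$ at the solution. An iteration of Balashov and Biglov finds them if it starts from two points more than $4R$ apart. We determine how far the constant 4 can be lowered for linear images of rational polytopes with polynomially many inequalities. For every $\gamma>0$ and large $n$, the exact solution can be computed in polynomial time if the largest distance is at least $(4-n^{-1/2-\gamma})R$. Unless NP = RP, it cannot even be approximated in polynomial time when all distances between the sets are at least $(4-n^{-1/2+\gamma})R$. A min-max problem with a Lipschitz metric projection is also discussed.

Keywords: Supporting condition, farthest points, polytope, computational complexity.

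2020 Mathematics Subject Classification: Primary: 52B55, 90C26, 68Q17; secondary: 49J52.

## 1. Introduction and notations

Throughout, $(p,q)$ is the Euclidean inner product in $\mathbb R^n$ and $\mathcal B_r(x)$ is the closed ball of radius $r$ about $x$. A convex compact set $\mathcal M$ has the supporting function $s(p,\mathcal M)=\max_{x\in\mathcal M}(p,x)$. We write $\mathcal M(p)$ for any maximizer, called a *supporting element*.

**Definition 1.1.** ([3]) For $\|p\|=1$ and $R>0$, the *supporting condition* $\mathcal M\in sc(p,R)$ means that $\mathcal M\subset\mathcal B_R(\mathcal M(p)-Rp)$, that is,
$$\|x-\mathcal M(p)\|^2\le 2R\,(p,\mathcal M(p)-x)\qquad\forall x\in\mathcal M.\tag{1}$$

For convex compact sets $\mathcal M,\mathcal N\subset\mathbb R^n$ we look for points $a_0\in\mathcal M$, $b_0\in\mathcal N$ with
$$\|a_0-b_0\|=\max_{a\in\mathcal M,\ b\in\mathcal N}\|a-b\|,\tag{2}$$
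under the assumption
$$\mathcal M\in sc(p_0,R),\quad \mathcal N\in sc(-p_0,R),\qquad p_0=\frac{a_0-b_0}{\|a_0-b_0\|}.\tag{3}$$
Balashov and Biglov obtained the following result.

**Proposition 1.2.** ([5, Theorem 2.4]) *Let* (3) *hold, $a_1\in\mathcal M$, $b_1\in\mathcal N$ and $\|a_1-b_1\|\ge r>4R$. Then the points $a_{k+1}=\mathcal M(a_k-b_k)$, $b_{k+1}=\mathcal N(b_k-a_k)$ converge to $a_0$, $b_0$ linearly with ratio $4R/r$.*

Well-posedness of (2) under stronger assumptions was studied in [12], and further results on farthest points under the supporting condition are in [4].

For smaller distances the iteration may stop at a local maximum [5, Figure 2]. This leaves open whether another method could work under a much weaker inequality. We ask this for methods that receive a full description of the sets. By a *polytope* we mean a set given in the form
$$\{Dy\ :\ Ay\le c\},\tag{4}$$
where $A,D,c$ are rational and the polyhedron $\{Ay\le c\}$ is nonempty and bounded. Running time is measured in the bit length of the data. We use the standard facts on polynomial-time linear programming [13].

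Theorems 2.2 and 3.5 show that, if NP $\ne$ RP, the boundary of polynomial solvability for polytopes with polynomially many inequalities is
$$\|a_0-b_0\|=\bigl(4-n^{-1/2+o(1)}\bigr)R.$$
In particular, no smaller constant can replace 4 in Proposition 1.2, whatever polynomial algorithm is used.

Maximizing the norm over a general polytope is NP-hard [7], even up to any constant factor [8]. These results concern the optimal value. They do not provide the supporting ball (1), which must contain the whole set, including points arbitrarily close to the solution. On the positive side, for $\|a_0-b_0\|\ge4R$ assumption (3) implies the Minty condition, see (5) with $\varepsilon=0$. Under that condition, and under a certain weak form of it, approximate stationary points can be found in polynomial time [2]. Below $4R$ a stationary point need not be close to the solution.

The lower bounds closest in spirit to ours concern stable instances of clustering [6, 11]. Like them, we start from problems with a unique solution. The PCP theorem is not used.

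**Proposition 1.3.** ([16]) *Suppose that a randomized polynomial algorithm never accepts an unsatisfiable CNF formula, and accepts with probability at least $1/2$ every CNF formula with exactly one satisfying assignment. Then* NP = RP.

For the algorithm we need small sample spaces. The symbol $\mathbb E$ always denotes a uniform average.

**Proposition 1.4.** ([1]) *For a fixed natural number $d$ one can construct, in time polynomial in $n$, a list $G$ of vectors from $\{-1,1\}^n$ such that any $2d$ or fewer coordinates of a random $g\in G$ are independent and uniform.*

Adding the opposite vectors, we assume that $G=-G$. Expansion of the powers gives $\mathbb E(g,v)^2=\|v\|^2$ and $\mathbb E(g,v)^{2d}\le(2d)^d\|v\|^{2d}$.

## 2. The farthest points below the level $4R$

The algorithm escapes from a local maximum by finding a long segment in a cap of the set. The directions in which to look come from dual solutions of linear programs.

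**Lemma 2.1.** *Fix a natural number $d$. Let $\mathcal P\subset\mathbb R^n$ be a polytope* (4) *with $\ell$ inequalities and $c\ge0$. One can find in polynomial time a point $u\in\mathcal P$ such that*
$$\|v\|^2\le3\sqrt{2dn}\,\ell^{1/(2d)}\|u\|^2\qquad\forall v\in\mathcal P.$$

**Proof.** For each $g\in G$ compute a dual solution $\lambda(g)\ge0$ with $A^T\lambda(g)=D^Tg$ and $(c,\lambda(g))=s(g,\mathcal P)$. Put $q_i=\mathbb E\,\lambda_i(g)g$ for $1\le i\le\ell$. Let $u$ be the longest of the vectors $\mathcal P(g)$, $g\in G$, and $\mathcal P(\pm q_i)$.

Take $v=Dy$ with $Ay\le c$, and put $t_i=2c_i-(Ay)_i\ge|(Ay)_i|$. We have $(g,v)=\sum_i\lambda_i(g)(Ay)_i$ and $|(q_i,v)|\le\|q_i\|\|u\|$. Hence
$$\|v\|^2=\mathbb E(g,v)^2=\sum_i(Ay)_i(q_i,v)\le\|u\|\sum_it_i\|q_i\|.$$
Let $\rho=2d/(2d-1)$. Hölder's inequality and the bound for the moment of order $2d$ give $\|q_i\|\le\sqrt{2d}\,(\mathbb E\lambda_i^\rho)^{1/\rho}$. Applying Hölder's inequality to the sum over $i$, we get
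$$\sum_it_i\|q_i\|\le\sqrt{2d}\,\ell^{1/(2d)}\Bigl(\mathbb E\sum_i(t_i\lambda_i)^\rho\Bigr)^{1/\rho}\le\sqrt{2d}\,\ell^{1/(2d)}\max_{g\in G}\sum_it_i\lambda_i(g).$$
Finally,
$$\sum_it_i\lambda_i(g)=2s(g,\mathcal P)-(g,v)\le2s(g,\mathcal P)+s(-g,\mathcal P)\le3\sqrt n\,\|u\|.\qquad\square$$

**Theorem 2.2.** *Fix a natural number $d$. There is a deterministic polynomial algorithm that finds the exact solution of* (2) *for all polytopes $\mathcal M,\mathcal N\subset\mathbb R^n$, with $\ell$ inequalities in total, that satisfy* (3) *and*
$$\|a_0-b_0\|\ge(4-\varepsilon)R,\qquad\varepsilon=\frac1{12\sqrt{dn}\,\ell^{1/(2d)}}.$$
*It needs neither $R$ nor a starting pair.*

**Proof.** The set $\mathcal K=\mathcal M+(-\mathcal N)$ has the form (4) with $\ell$ inequalities. Put $x_0=a_0-b_0$. For $x=a-b$ with $a\in\mathcal M$, $b\in\mathcal N$, and $v=x_0-x$, inequality (1) gives
$$\|v\|^2\le2\|a-a_0\|^2+2\|b-b_0\|^2\le4R(p_0,v).$$
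Thus $(x_0,v)\ge(1-\varepsilon/4)\|v\|^2$, or
$$(x,v)\ge-\frac\varepsilon4\|v\|^2.\tag{5}$$
In particular, the gap $\Gamma=\|x_0\|^2-\|x\|^2=2(x,v)+\|v\|^2$ is at least $\|v\|^2/2$.

Call a point of $\mathcal K$ *basic* if it is the image of a vertex of the defining polyhedron. The extreme point $x_0$ is basic. Basic points have polynomial bit length. So we can compute a polynomially bounded $B$ such that $2^{-B}\le\Gamma\le2^B$ for all basic $x\ne x_0$.

One step starts at a basic point $x$. For every integer power of two $\tau\in[\varepsilon2^{-B-3},2^B]$, apply Lemma 2.1 to
$$\mathcal P_\tau=\{u\in\mathcal K-x\ :\ (x,u)\ge-\tau\}$$
and denote the result by $u_\tau$. After a translation of the variable $y$, this set is described by $\ell+1\le2\ell$ inequalities with nonnegative right-hand sides. Let $x'$ be the longest of the vectors $\mathcal K(x)$ and $x+u_\tau$. The step ends at a basic supporting element $\mathcal K(x')$, whose norm is at least $\|x'\|$.

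If $\|v\|^2\le\Gamma/2$, then
$$\|\mathcal K(x)\|^2\ge\|x\|^2+2(x,\mathcal K(x)-x)\ge\|x\|^2+2(x,v)\ge\|x\|^2+\Gamma/2.$$
Otherwise $\Gamma/2<\|v\|^2\le2\Gamma$, and one of the numbers $\tau$ satisfies $\varepsilon\|v\|^2/4\le\tau\le\varepsilon\|v\|^2/2$. By (5) we have $v\in\mathcal P_\tau$, so Lemma 2.1 gives $\|u_\tau\|^2\ge2\varepsilon\|v\|^2$. Therefore
$$\|x+u_\tau\|^2\ge\|x\|^2-2\tau+2\varepsilon\|v\|^2\ge\|x\|^2+\varepsilon\Gamma/2.$$
In both cases the gap is multiplied by at most $1-\varepsilon/2$. Starting from any basic point, we reach $x_0$ within $\lceil4B/\varepsilon\rceil$ steps and stay there. Then $a_0=\mathcal M(x_0)$ and $b_0=\mathcal N(-x_0)$. $\square$

Note that if $\ell\le n^C$ and $d>C/(2\gamma)$, then $\varepsilon\ge n^{-1/2-\gamma}$ for large $n$.

## 3. The lower bound

We shall encode Boolean assignments by almost orthogonal vectors, namely the tables of their hash values. The almost orthogonality has to survive in a linear relaxation of polynomial size. For this reason we need hash functions whose collision bound has a short linear certificate.

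Let $\mathbb F_2=\{0,1\}$ be the field of two elements, and let $[\,\cdot\,]$ be the indicator of a statement. Coordinates of $u\in\mathbb F_2^m$ are also regarded as real-valued functions. Given a finite family $\mathcal W$ of matrices over $\mathbb F_2$ with $m$ columns, and $f,g:\mathbb F_2^m\to\mathbb R$, we write
$$f\preceq g\quad\text{if}\quad g(u)-f(u)=\sum_{W\in\mathcal W}\varphi_W(Wu)\ \text{ for some functions }\varphi_W\ge0.$$
This relation is transitive and is preserved by nonnegative linear combinations.

**Definition 3.1.** An *$(m,e,\theta)$-scheme* consists of linear maps $h_z:\mathbb F_2^m\to\mathbb F_2^e$, indexed by keys $z\in\mathbb F_2^e$, and a nonempty family $\mathcal W$ such that
$$u_j\,\mathbb E_z[h_zu=0]\preceq\theta u_j,\qquad j=1,\dots,m.\tag{6}$$
Its *cost* is $\sum_{W\in\mathcal W}2^{\operatorname{rows}(W)}$.

The next lemma modifies the tree hashing of Wegman and Carter [17]. All levels share one sequence of keys, and every vertex keeps its earlier outputs. A bad key then causes only a delay, an effect familiar from interactive coding [14].

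**Lemma 3.2.** *Let an $(m,e,\theta)$-scheme of cost $S$ be given, $0<\theta\le1$, and let $k,t,L$ be natural numbers with $keL\le m$. Put $m'=eLk^t$. Then there is an $(m',\,eL,\,2^{L+1}\theta^{L+1-t})$-scheme of cost at most $S'=2m't(L+1)2^{3eL}S$. It can be constructed in time polynomial in $m$ and $S'$.*

**Proof.** Take the complete $k$-ary tree of height $t$. Split $u\in\mathbb F_2^{m'}$ into blocks of $eL$ bits, one for each leaf. A new key is a sequence $z=(z_1,\dots,z_L)$ of old keys.

At time $s=0,\dots,L$ a vertex $v$ has a state $Y_{v,s}\in\mathbb F_2^{eL}$, divided into $L$ cells of $e$ bits. The state of a leaf is always its block. For an inner vertex $v$, let $I_{v,s}$ be the concatenation of the states of its children, padded with zeros to $m$ bits. Put $Y_{v,0}=0$, and obtain $Y_{v,s+1}$ from $Y_{v,s}$ by writing $h_{z_{s+1}}I_{v,s}$ into cell $s+1$. The states at time $s$ are linear in $u$ and depend only on $z_1,\dots,z_s$. The new hash value is the state of the root at time $L$.

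For an index $j$, let $v_0,\dots,v_t$ be the path from the leaf containing $u_j$ to the root. The new family consists of the maps
$$u\mapsto\bigl(u_j,\ Y_{v_i,s},\ Y_{v_{i+1},s},\ WI_{v_{i+1},s}\bigr)$$
for all $j$, $z$, $0\le i<t$, $0\le s\le L$ and $W\in\mathcal W$. Its cost is at most $S'$. Below, $\preceq$ refers to this family and $j$ is fixed.

Fix $i<t$, $s<L$ and $z_1,\dots,z_s$. Let $\varphi\ge0$ be a function of the triple $(u_j,Y_{v_i,s},Y_{v_{i+1},s})$ that vanishes when $Y_{v_i,s}=0$. We claim that
$$\varphi\cdot\mathbb E_{z_{s+1}}[h_{z_{s+1}}I_{v_{i+1},s}=0]\preceq\theta\varphi.\tag{7}$$
It suffices to consider the indicator $\varphi$ of one value of the triple with $Y_{v_i,s}\neq0$. On its support some fixed bit of $I_{v_{i+1},s}$ equals 1. Take (6) for this bit, substitute $I_{v_{i+1},s}$ as the argument, and multiply by $\varphi$. This gives (7).

Put $F_{i,s}=[Y_{v_i,s}=0]$, $F_{i,-1}=1$ and $f_{i,s}=u_j\mathbb E_zF_{i,s}$. For $0\le a\le s$, the function $G_a=u_j(F_{i,a-1}-F_{i,a})$ is nonnegative, is determined by $u_j$ and $Y_{v_i,s}$, and vanishes when $Y_{v_i,s}=0$. Also
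$$F_{i+1,s+1}=F_{i+1,s}\,[h_{z_{s+1}}I_{v_{i+1},s}=0].$$
Repeated use of (7) therefore yields
$$\mathbb E_z(G_aF_{i+1,s})\preceq\theta^{s-a}\,\mathbb E_z(G_aF_{i+1,a})\preceq\theta^{s-a}f_{i,a-1}.$$
Multiply the identity $u_j=\sum_{a=0}^{s-1}G_a+u_jF_{i,s-1}$ by $F_{i+1,s}$ and average. Since $u_jF_{i,s-1}F_{i+1,s}\preceq u_jF_{i,s-1}$, we obtain
$$f_{i+1,s}\preceq\sum_{a=0}^s\theta^{s-a}f_{i,a-1},\qquad0\le s\le L.$$
We have $f_{i,-1}=u_j$, and $f_{0,s}=0$ for $s\ge0$. Induction on $i$, using $\sum_{a=0}^s2^a\le2^{s+1}$, gives
$$f_{i,s}\preceq2^{s+1}\theta^{s+1-i}u_j,\qquad-1\le s\le L.$$
The case $i=t$, $s=L$ is the assertion. $\square$

**Lemma 3.3.** *Fix an integer $w\ge10$. For all large $m$ one can construct, in time polynomial in $m$, an $(m,E,\delta)$-scheme with the following properties. The number $E$ is divisible by $w$, the number $H=2^E$ is polynomially bounded in $m$, and*
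$$2m\le H^{1/w},\qquad\delta=H^{-1+6/w}.$$
*The cost is at most $H^4$, and all maps $h_z$ belong to $\mathcal W$.*

**Proof.** Let $k$ be the least natural number with $k^k\ge m$. Put $e=w\lceil\log_2k\rceil$ and $q=2^e$, so $k^w\le q\le(2k)^w$. For large $m$ we have $k\ge w$ and $q\ge2^{w+1}$.

Read a string of $ewk$ bits as a polynomial of degree less than $wk$ over $\mathbb F_q$, and let $h_z$ be evaluation at $z$. A nonzero polynomial has fewer than $wk$ roots. With $\mathcal W$ consisting of the identity, this is an $(ewk,e,\theta_0)$-scheme of cost $q^{wk}$, where $\theta_0=wk/q\le q^{-1+2/w}$.

Apply Lemma 3.2 with arity $k$, $t=3$, $L=w$. We obtain an $(ewk^3,ew,\theta_1)$-scheme with
$$\theta_1=2^{w+1}\theta_0^{w-2}\le q^{-(w-5)}.$$
Apply the lemma again with arity $k$, $t=k$, $L=wk$. This is allowed because $k\cdot ew\cdot wk\le ewk^3$. The output length becomes $E=ew^2k$, so $H=q^{w^2k}$. The error is at most
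$$2^{wk+1}\theta_1^{(w-1)k}\le q^{k-(w-5)(w-1)k}\le H^{-1+6/w}.$$
The input length is at least $m$, and we set the superfluous bits to zero.

We have $H\ge(k^k)^{w^3}\ge m^{w^3}$ and $\log H=O(k\log k)=O(\log m)$. The initial cost is $H^{1/w}$. The first application multiplies it by $H^{o(1)}$, and the second by at most $H^{3+1/w^3+o(1)}$. Including all $h_z$ in $\mathcal W$ adds $H^2$. The total is at most $H^4$ for large $m$. $\square$

Now let $\Phi$ be a CNF formula in variables $\sigma_1,\dots,\sigma_m$, with no variable repeated in a clause. By adding variables fixed by one-literal clauses, we may assume that $m$ is large and that there are at most $2m$ clauses. To each clause corresponds the real affine function $\kappa(\sigma)$ that counts its true literals.

Take the scheme of Lemma 3.3. Let $\pi_j$ keep the first $j$ coordinates of a vector and replace the others by zeros. Let $\mathcal V$ be the family of maps
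$$\sigma\mapsto(h_z\sigma,\ W\pi_j\sigma,\ \sigma_j),\qquad z\in\mathbb F_2^E,\quad W\in\mathcal W,\quad1\le j\le m.$$
Its cost is at most $2mH^6\le H^7$. The functions $\varphi(V\sigma)$, $V\in\mathcal V$, span a real vector space. A basis is formed by the characters $\chi_\xi(\sigma)=(-1)^{\xi\cdot\sigma}$, where $\xi$ runs through the union $\Xi$ of the row spaces of the matrices $V$.

Following the idea of Sherali and Adams [15], consider the set $\mathcal Q$ of linear functionals $\Lambda$ on this space such that
$$\Lambda1=1,\qquad\Lambda[V\sigma=b]\ge0,\qquad\Lambda\bigl([h_z\sigma=b](\kappa(\sigma)-1)\bigr)\ge0\tag{8}$$
for all $V\in\mathcal V$, all keys $z$, all clauses $\kappa$ and all strings $b$ of the appropriate length. On functions of a single $V\sigma$, such a functional is the expectation with respect to a probability distribution.

In the coordinates $y_\xi=\Lambda\chi_\xi$, the set $\mathcal Q$ is a polyhedron in $[-1,1]^\Xi$ with at most $2H^7$ inequalities. It can be written down in polynomial time. Define
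$$x(\Lambda)_{z,b}=\Lambda[h_z\sigma=b],\qquad\mathcal X=\{x(\Lambda):\Lambda\in\mathcal Q\}\subset\mathbb R^{H^2}.$$
Each $x\in\mathcal X$ consists of $H$ probability vectors. Hence $\|x\|^2\le H$ and $\operatorname{diam}\mathcal X\le\sqrt{2H}$. If $\sigma^*$ satisfies $\Phi$, then the evaluation $\Lambda^*$ at $\sigma^*$ belongs to $\mathcal Q$, and $x^*=x(\Lambda^*)$ has $\|x^*\|^2=H$.

**Lemma 3.4.** *Put $\eta=H^{-1+7/w}$.*

(a) *If $\Phi$ is unsatisfiable, then $\|x\|^2\le\eta H$ for all $x\in\mathcal X$.*

(b) *If $\sigma^*$ is the only satisfying assignment, then*
$$\|x-x^*\|^2\le(1+\eta)(x^*,x^*-x)\qquad\forall x\in\mathcal X.\tag{9}$$

**Proof.** Take $\Lambda,\Lambda'\in\mathcal Q$ with images $x,x'$. Define a linear functional $\Delta$ by $\Delta\chi_\xi=\Lambda\chi_\xi\cdot\Lambda'\chi_\xi$. For $V\in\mathcal V$,
$$\Delta\,\varphi(Vu)=\sum_{b,b'}\Lambda[V\sigma=b]\;\Lambda'[V\sigma=b']\;\varphi(b+b'),\tag{10}$$
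as one checks on characters $\varphi$. Thus $\Delta$ is nonnegative on nonnegative functions of $Vu$. Since $\pi_m$ is the identity, $f\preceq g$ implies $\Delta f\le\Delta g$ for $f,g$ in our space.

Put $\omega_j=\mathbb E_z\Delta(u_j[h_zu=0])$. By (6) and (10),
$$\omega_j\le\delta\,\Delta u_j,\qquad\Delta u_j-\omega_j\le\mathbb E_z\Delta[h_zu\ne0]=1-(x,x')/H.$$
As $\delta\le1/2$, it follows that
$$\Delta u_j\le2\bigl(1-(x,x')/H\bigr),\qquad\omega_j\le2\delta\bigl(1-(x,x')/H\bigr).\tag{11}$$

From now on $\Lambda'=\Lambda$. If $x_{z,b}>0$, put
$$\mu_j=\mu_j(z,b)=\Lambda(\sigma_j[h_z\sigma=b])/x_{z,b}\in[0,1].$$
Formula (10) gives
$$\omega_j=\mathbb E_z\sum_{b:\ x_{z,b}>0}x_{z,b}^2\cdot2\mu_j(1-\mu_j).\tag{12}$$

Call a pair $(z,b)$ *false* if $b$ is not the value of $h_z$ at a satisfying assignment. We claim that every false pair with $x_{z,b}>0$ satisfies
$$\sum_j2\mu_j(1-\mu_j)\ge1.\tag{13}$$
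Suppose not, and round $\mu$ to a nearest $\bar\sigma\in\{0,1\}^m$. Then
$$\sum_j|\mu_j-\bar\sigma_j|\le\sum_j2\mu_j(1-\mu_j)<1.$$
By (8), $\kappa(\mu)\ge1$ for every clause. Hence $\kappa(\bar\sigma)>0$, and $\bar\sigma$ satisfies $\Phi$. For $W\in\mathcal W$ we have the pointwise inequality
$$[W\pi_j\sigma\ne W\pi_j\bar\sigma]\le[W\pi_{j-1}\sigma\ne W\pi_{j-1}\bar\sigma]+[\sigma_j\ne\bar\sigma_j],\tag{14}$$
all of whose terms are functions of $(W\pi_j\sigma,\sigma_j)$. Take $W=h_z$, multiply by $[h_z\sigma=b]$, apply $\Lambda$ and sum over $j$. We get
$$x_{z,b}\,[b\ne h_z\bar\sigma]\le x_{z,b}\sum_j|\mu_j-\bar\sigma_j|<x_{z,b}.$$
So $b=h_z\bar\sigma$, a contradiction. This proves (13).

Let $\alpha=\|x\|^2/H$. From (11), (12) and (13),
$$\frac1H\sum_{(z,b)\text{ false}}x_{z,b}^2\le\sum_j\omega_j\le2m\delta(1-\alpha)\le\eta(1-\alpha).$$
In case (a) all pairs are false, and so $\alpha\le\eta$.

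In case (b) put $\beta=(x,x^*)/H\le1$. The remaining pairs $(z,h_z\sigma^*)$ contribute at most $\beta$ to $\alpha$, so $\alpha-\beta\le\eta(1-\alpha)$. Considering separately $\alpha\ge\beta$ and $\alpha<\beta$, we see that $\alpha-\beta\le\eta(1-\beta)$. Thus
$$\|x-x^*\|^2=H(\alpha-2\beta+1)\le(1+\eta)H(1-\beta),$$
which is (9). $\square$

**Theorem 3.5.** *Fix $\gamma\in(0,1/2)$. Consider polytopes $\mathcal M,\mathcal N\subset\mathbb R^n$, with at most $n^4$ inequalities in total, and a rational $R>0$ such that* (3) *holds and*
$$\|a-b\|\ge\bigl(4-n^{-1/2+\gamma}\bigr)R\qquad\forall a\in\mathcal M,\ b\in\mathcal N.\tag{15}$$
*Suppose that a randomized polynomial algorithm, given any such $\mathcal M,\mathcal N,R$, returns with probability at least $1/2$ a point $a\in\mathcal M$ with $\|a-a_0\|\le\frac12\operatorname{diam}\mathcal M$. Then* NP = RP.

**Proof.** Fix an integer $w\ge\max\{10,4/\gamma\}$. For a formula $\Phi$ construct $\mathcal X$, and reject $\Phi$ if $\mathcal X$ is empty. Otherwise put
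$$\mathcal M=\{H\}\times\mathcal X,\qquad\mathcal N=-\mathcal M,\qquad R=\tfrac12(1+\eta)(H+1).$$
Here $n=H^2+1$. Both sets are linear images of $\mathcal Q$, and together they have at most $4H^7\le n^4$ inequalities.

Suppose that $\Phi$ has exactly one satisfying assignment. The vector $a_0=(H,x^*)$ has the largest norm in $\mathcal M$, so $a_0$ and $b_0=-a_0$ solve (2). Since $\|a_0\|\le H+1$, inequality (9) gives
$$\|a-a_0\|^2\le(1+\eta)(a_0,a_0-a)\le2R(p_0,a_0-a)\qquad\forall a\in\mathcal M.$$
Together with symmetry, this proves (3). As $\eta\ge1/H$, all $a\in\mathcal M$ and $b\in\mathcal N$ satisfy
$$\|a-b\|\ge2H=\frac{4RH}{(1+\eta)(H+1)}\ge(4-8\eta)R.$$
Since $7/w<2\gamma$, we have $8\eta\le n^{-1/2+\gamma}$ for large $m$, and (15) holds.

For an arbitrary $\Phi$, run the algorithm within its time bound. Accept if it returns a point $(H,x)\in\mathcal M$ with $\|x\|^2>H/16$. Membership is checked by linear programming.

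For large $m$ we have $\eta\le1/16$, so by Lemma 3.4(a) an unsatisfiable formula is never accepted. If the satisfying assignment is unique, then with probability at least $1/2$ the output lies in $\mathcal M$ and
$$\|x\|\ge\sqrt H-\tfrac12\sqrt{2H}>\tfrac14\sqrt H.$$
Proposition 1.3 completes the proof. $\square$

If the right-hand side of (15) were greater than $4R$, the iteration of Proposition 1.2 would converge from every starting pair.

The constant 4 remains the threshold when auxiliary variables are forbidden.

**Theorem 3.6.** *Theorem 3.5 holds for polytopes of the form $\{x:Ax\le c\}$ if $n^{-1/2+\gamma}$ in* (15) *is replaced by $n^{-1/10}$.*

**Proof.** Take $w=70$, so that $\eta=H^{-9/10}$, and put
$$\mathcal M=\{(H,\,x(\Lambda),\,H^{-4}y(\Lambda)):\Lambda\in\mathcal Q\},\qquad\mathcal N=-\mathcal M,\qquad R=\tfrac12(1+2\eta)(H+1).$$
These sets are given directly by linear inequalities, at most $H^8$ in total, and $H^2\le n\le H^8$.

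Let $\sigma^*$ be the only satisfying assignment, $y^*=y(\Lambda^*)$ and $\beta=(x,x^*)/H$. Formula (11) with $\Lambda'=\Lambda^*$ gives $\Lambda[\sigma_j\ne\sigma_j^*]\le2(1-\beta)$. By (14) with $\bar\sigma=\sigma^*$, each of the three parts of $V\sigma$ differs from its value at $\sigma^*$ with probability at most $2m(1-\beta)$. Hence $|y_\xi-y^*_\xi|\le12m(1-\beta)$. Using also $|y_\xi-y_\xi^*|\le2$ and $|\Xi|\le H^7$, we get
$$H^{-8}\|y-y^*\|^2\le24mH^{-1}(1-\beta)\le\eta\,(x^*,x^*-x).$$
All coordinates of $y^*$ equal $\pm1$, so $(y^*,y^*-y)\ge0$. Therefore $a_0=(H,x^*,H^{-4}y^*)$ satisfies
$$\|a-a_0\|^2\le(1+2\eta)(a_0,a_0-a)\qquad\forall a\in\mathcal M.$$
It is still a longest vector of $\mathcal M$, and $\|a_0\|\le H+1$. Thus (3) holds. All distances between the sets are at least $(4-12\eta)R$, and $12\eta\le H^{-8/10}\le n^{-1/10}$.

The diameter of $\mathcal M$ is at most $\sqrt{2H+4/H}$, so the same acceptance test works for large $m$. $\square$

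For this narrower input format we have not determined the best exponent of $n$.

## 4. Some related problems with sets

First we show that Theorem 2.2 has no analogue for general convex compact sets accessible only through supporting elements. The example adapts the standard construction of a ball with a hidden spike, cf. [9].

**Example 4.1.** For $0<t\le1/2$ and a unit vector $p$ put
$$\mathcal M=\operatorname{co}\bigl(\{p\}\cup\{x\in\mathcal B_t(0):(x,p)\ge-t^2\}\bigr),\qquad\mathcal N=-\mathcal M.$$
A point $x$ of the truncated ball satisfies
$$\|x-p\|^2\le1-(x,p)+2t^2\le(1+4t^2)(p,p-x).$$
So (3) holds with $a_0=-b_0=p$ and $2R=1+4t^2$. Moreover, $\|a_0-b_0\|\ge(4-\varepsilon)R$ for $\varepsilon=16t^2$.

If $\|q\|=1$ and $|(q,p)|<t$, then $\mathcal M(q)=\mathcal N(q)=tq$. Consider an algorithm that requests at most $J$ supporting elements. Fix its random bits and answer $tq$ to every request $q$. The requests and the output $a$ are then independent of $p$.

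Choose $p$ uniformly on the sphere. By the usual bound for spherical caps, with probability at least $1-2(J+1)e^{-nt^2/2}$ all these answers are correct and $|(a,p)|\le t\|a\|$. In that case $\|a-p\|>1/2$. Thus accuracy $1/2$ with probability $1/2$ requires $J+1\ge\frac14e^{n\varepsilon/32}$, which is superpolynomial already for $\varepsilon=n^{-2/3}$.

Next consider the problem
$$\min_{b\in\mathcal M}\max_{a\in\mathcal M_0}\|a-b\|,\tag{16}$$
where $\mathcal M_0$ is convex and compact and $\mathcal M$ is closed. Let $b_0$ be a minimizer, $a_0$ a farthest point of $\mathcal M_0$ from $b_0$, and $p_0=(a_0-b_0)/\|a_0-b_0\|$. Suppose that $\mathcal M_0\in sc(p_0,R)$ and that the metric projection $P$ onto $\mathcal M$ is single-valued and Lipschitz on $\mathcal M_0$ with constant $C>1$.

In [5, Theorem 2.5], linear convergence is proved when the distance between the sets exceeds $2(1+C)R$. A damped step of Frank–Wolfe type [10] removes the factor $1+C$.

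**Theorem 4.2.** *Under these assumptions let $\nu=2R/\|a_0-b_0\|<1$ and $0<\tau\le\frac{1-\nu}{2C(2+C)^2}$. Then for any $a_1\in\mathcal M_0$ the points*
$$a_{k+1}=(1-\tau)a_k+\tau\mathcal M_0(a_k-Pa_k)$$
*converge linearly to $a_0$, and $Pa_k$ converge linearly to $b_0$.*

**Proof.** By (1),
$$\|a_0-a\|^2\le\nu\,(a_0-b_0,a_0-a)\qquad\forall a\in\mathcal M_0.\tag{17}$$
In particular, $a_0$ is the only farthest point from $b_0$.

We first check that $b_0=Pa_0$. Put $f(b)=\max_{a\in\mathcal M_0}\|a-b\|^2$ and
$$\Psi(a,t)=\min_{b\in\mathcal M}\bigl(t-2(a,b)+\|b\|^2\bigr).$$
Let $\Psi$ attain its maximum $\Psi^*$ over $\operatorname{co}\{(a,\|a\|^2):a\in\mathcal M_0\}$ at $(\bar a,\bar t)$. For $a\in\mathcal M_0$ and $\lambda\in(0,1)$, evaluate $\Psi$ at $(1-\lambda)(\bar a,\bar t)+\lambda(a,\|a\|^2)$. This gives
$$\Psi^*\ge(1-\lambda)\Psi^*+\lambda\|a-P((1-\lambda)\bar a+\lambda a)\|^2.$$
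Dividing by $\lambda$ and letting $\lambda\to0$, we obtain the first inequality in
$$f(P\bar a)\le\Psi^*\le\bar t-2(\bar a,b_0)+\|b_0\|^2\le f(b_0)\le f(P\bar a).$$
The middle term is a convex combination of numbers $\|a-b_0\|^2$ with $a\in\mathcal M_0$. Equality forces $(\bar a,\bar t)=(a_0,\|a_0\|^2)$ and $\|a_0-Pa_0\|=\|a_0-b_0\|$. Hence $b_0=Pa_0$.

Put $g(a)=a-Pa$ and $\varphi(a)=\frac12\|g(a)\|^2$. For $a,a'\in\mathcal M_0$,
$$-C\|a'-a\|^2\le\varphi(a')-\varphi(a)-(g(a),a'-a)\le\tfrac12\|a'-a\|^2.\tag{18}$$
The upper bound follows from $\|g(a')\|\le\|a'-Pa\|$. The lower bound follows from it by exchanging $a$ and $a'$ and using the Lipschitz condition.

Let $v=a_0-a_k$, $x=\mathcal M_0(g(a_k))$ and $\Gamma=(g(a_k),x-a_k)$. The metric projection is monotone, so by (17)
$$\Gamma\ge(g(a_k),v)\ge(g(a_0),v)-\|v\|^2\ge\frac{1-\nu}{\nu}\|v\|^2.$$
By (17) and the choice of $x$ we also have $\|a_0-x\|^2\le(g(a_0)-g(a_k),a_0-x)$. Therefore $\|a_0-x\|\le(1+C)\|v\|$ and $\|x-a_k\|^2\le(2+C)^2\Gamma/(1-\nu)$. Now (18) gives
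$$\varphi(a_{k+1})\ge\varphi(a_k)+\frac{\tau\Gamma}2,\qquad\varphi(a_0)-\varphi(a_k)\le\Gamma+\tfrac12\|v\|^2\le\frac\Gamma{1-\nu}.$$
Thus each step multiplies $\varphi(a_0)-\varphi(a_k)$ by at most $1-\tau(1-\nu)/2$. By (17) and (18) with $a=a_0$, this difference is at least $\frac12\|a_k-a_0\|^2$. Finally, $\|Pa_k-b_0\|\le C\|a_k-a_0\|$. $\square$

Unless NP = RP, no polynomial algorithm can replace the constant 2 in Theorem 4.2 by a smaller one. Indeed, take $\mathcal M=\{0\}$ and $\mathcal M_0=\{H\}\times\mathcal X$ in (16). The projection is constant, the distance between the sets is at least $H\ge(2-4\eta)R$, and the acceptance test from the proof of Theorem 3.5 applies unchanged.
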